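# How Many Neurons Does a Reservoir Computing-Based MIMO Receiver Need? Sharp Limits and Optimum Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the number of neurons that a recurrent receiver needs on a Gaussian fading MIMO multipath channel. To come within $\varepsilon$ of the minimum mean squared error at noise variance $\sigma^2$, the necessary and sufficient number is asymptotic to $c\,\sigma^{-1}(\frac13\ln\frac1\varepsilon)^{3/2}$. We find $c$ exactly in three cases: fully trained recurrent neural networks (RNNs), which may be nonlinear; the best linear reservoir designed from channel statistics; and the random Gaussian linear reservoir. The constants depend only on the numbers of antennas and on a frequency-dependent delay spread, which also determines the optimum reservoir poles. Channel statistics save less than half of the neurons, and save nothing to leading order under uncorrelated scattering. For square arrays, training all weights saves exactly half relative to a random reservoir. The results give a closed-form optimum reservoir size for least-squares training. For square arrays we also prove, uniformly in the signal-to-noise ratio, that the error floor of an $M$-neuron receiver is of order $M^{-2}$.**

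***Index Terms*—Reservoir computing, echo state network, MIMO-OFDM, equalization, reservoir size, pole placement, converse bounds.**

## I. Introduction

A neural receiver that is retrained in every subframe must learn from very few pilots. Reservoir computing (RC) meets this constraint by fixing the recurrent weights and fitting only a linear readout. Its best-known form, the echo state network (ESN) [2], has been applied successfully to MIMO-OFDM symbol detection [3], [4].

Jere, Safavinejad and Liu [1] asked how large the reservoir should be for given channel statistics, and how an ESN compares with a trained RNN. They bounded the generalization gap, added a simulated training loss, and minimized the sum numerically. Their theory leaves open the approximation error: how well can one set of $M$ neurons serve all realizations of a fading channel? This error determines the optimum size, the value of channel statistics, and the price of leaving the recurrence untrained.

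In this paper we find its exact exponential order. Consider uncorrelated, spatially white scattering with unit power and rms delay spread $\tau_{\rm rms}$ in samples. With $N_r$ receive antennas and $N$ independent training samples, the optimum size of a linear reservoir is

$$M_{\rm opt}\sim 2N_r\,\tau_{\rm rms}\sqrt{\mathrm{SNR}}\,\Big(\frac{\ln N}{3}\Big)^{3/2},\qquad \mathrm{SNR}=\sigma^{-2}.$$

### A. Our Contributions

- We prove matching converse and achievability bounds, with exact constants, for trained RNNs, optimally configured linear reservoirs and random linear reservoirs (Theorem 1). The channel may be correlated, Rician and non-minimum-phase, with any numbers of antennas.
- We show that a reservoir is governed by its group delay profile (Theorem 2). This gives the size needed by each pole distribution and identifies the asymptotically optimum ones (Corollary 1).
- For square arrays, we determine the least achievable error up to constant factors, for every size and every $\sigma\le1$ (Theorem 3).
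- We obtain the reservoir size that minimizes the test loss of a least-squares readout (Corollary 2).

Sec. II reviews earlier work. Sec. III states the results and proves the main lemmas. Sec. IV turns them into design rules, and Sec. V concludes. The appendices complete the proofs.

*Notation:* $A^*$ is the conjugate transpose and $\|A\|$ the spectral norm. The variable $z$ is the unit delay, and $F^\sharp(z)=F(1/\bar z)^*$. We write $\langle f\rangle$ for the mean of $f$ over $z=e^{i\theta}$, and $\|F\|_2^2=\langle\operatorname{tr}FF^*\rangle$. The Hardy space $\mathcal H^2$ consists of the causal filters with finite norm. They satisfy $\|F(z)\|\le(1-|z|^2)^{-1/2}\|F\|_2$ for $|z|<1$. Constants $c,C>0$ in estimates may change from line to line.

## II. Related Work

### A. Theory of RC-Based Receivers

Generalization bounds for reservoirs appear in [1], [5]. Later theory for RC receivers uses linear activations. A single neuron is optimized for a two-tap channel in [6], and a density of real poles is derived for first-order targets in [7]. In [8], [9], reservoirs are configured by fitting rational functions to principal components of the inverses of minimum-phase channels. Khan, Zheng and Liu [10] extend this method to mixed-phase MIMO channels with a decision delay, and bound the approximation error of their construction. Fixed and learned poles are compared in [11]. To our knowledge, no earlier work determines the best performance over all reservoirs, or its dependence on SNR and delay spread.

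### B. Finite-Length Equalization and Fixed-Pole Approximation

It is classical that channel zeros near the unit circle call for long equalizers [12]. The zeros of fading channels are studied in [13]. Approximation with fixed poles is treated through Blaschke products and potential theory in [14]–[16], where worst-case rates are found for targets with poles in a prescribed set. In our problem the poles come arbitrarily close to the circle from both sides, and their probabilities determine the answer.

We borrow input-normal realizations, all-pass completions and Green's function estimates from that literature. Krylov methods were applied to reservoir memory in [17]. Our reduction of a Gaussian matrix follows the idea of [18].

## III. The Size of Recurrent Detectors

### A. Signal Model and Network Definition

With $N_t$ transmit and $N_r$ receive antennas, the received signal is

$$y(t)=\sum_{j\in\mathcal D}H_j\,s(t-j)+n(t).$$

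Put $N_{\min}=\min(N_t,N_r)$.

*Assumption 1:* The vectors $s(t)\sim\mathcal{CN}(0,I)$ and $n(t)\sim\mathcal{CN}(0,\sigma^2I)$ are independent over time, of each other and of the taps.

*Assumption 2:* The delay set satisfies $\{0,L\}\subseteq\mathcal D\subseteq\{0,\dots,L\}$ with $L\ge1$. The vector $h$ of all tap entries is $\mathcal{CN}(\bar h,\Sigma)$ with $\Sigma$ positive definite.

Let $H(z)=\sum_jH_jz^j$ and

$$S_r=HH^\sharp+\sigma^2I,\quad S_t=H^\sharp H+\sigma^2I,\quad G=H^\sharp S_r^{-1}=S_t^{-1}H^\sharp. \tag{1}$$

The output $s^\circ(t)$ of the Wiener filter $G$ is the conditional mean of $s(t)$ given $h$ and the whole sequence $y$. Its average error is $\mathrm{mmse}=\mathbb E\langle\sigma^2\operatorname{tr}S_t^{-1}\rangle$.

A detector with $M$ neurons has a stationary causal state $x(t)\in\mathbb C^M$ satisfying

$$x(t)=\phi\big(W_{\rm res}x(t-1)+W_{\rm in}y(t)\big),\qquad \hat s(t)=W_{\rm out}x(t). \tag{2}$$

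It estimates $s(t-d)$. The decision delay $d\ge0$ may depend on the channel statistics, but not on $h$. Skip connections and skip windows count as additional linear neurons.

- A *linear reservoir* has $\phi=\mathrm{id}$ and spectral radius below one. Only $W_{\rm out}$ may depend on $h$.
- It is *separable* if it consists of $N_r$ copies of one controllable single-input system, one per antenna. The *delay line* is the case where all poles are zero.
- The *Gaussian reservoir* is linear, with $M$ a multiple of $N_r$. The entries of $W_{\rm res}/\rho$ and $W_{\rm in}$ are independent $\mathcal{CN}(0,1/M)$, where $0<\rho<1$ is fixed.
- In a *trained RNN*, all weights may depend on $h$. It is either linear and stable, or satisfies Assumption 3.

*Assumption 3:* The map $\phi$ is 1-Lipschitz, $\|W_{\rm res}\|\le1$, and, for a fixed $\beta$,

$$\|W_{\rm out}\|^2\,\mathbb E[\|x(0)\|^2\mid h]\le\beta(M+\|h\|)^\beta .$$

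The contractive tanh ESNs with bounded readout in [1] satisfy Assumption 3. We allow the adjustable weights to use perfect channel knowledge, so our converses hold for every training algorithm.

### B. Problem Formulation

Let $\mathrm{MSE}=\mathbb E\|\hat s(t)-s(t-d)\|^2$, averaged also over $h$. The *excess error* is

$$\mathcal E=\mathrm{MSE}-\mathrm{mmse}=\mathbb E\|\hat s(t)-s^\circ(t-d)\|^2.$$

For a reservoir, $\mathcal E$ refers to the best readout. A linear detector with transfer function $F$ has $\mathcal E=\mathbb E\|(F-z^dG)S_r^{1/2}\|_2^2$. Hence

$$\sigma^2\,\mathbb E\|F-z^dG\|_2^2\le\mathcal E\le C\,\mathbb E\big[(1+\|h\|^2)\|F-z^dG\|_2^2\big]. \tag{3}$$

We seek the least $M$ for which $\mathcal E\le\varepsilon$ with some delay $d$.

Let $\|h\|_\Sigma^2=h^*\Sigma^{-1}h$. For unit vectors $u\in\mathbb C^{N_r}$ and $v\in\mathbb C^{N_t}$, define

$$\tau(\theta;u,v)=\max\{|u^*H'v|:\ \|h\|_\Sigma\le1,\ Hv=0,\ u^*H=0\}, \tag{4}$$

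where $H$ and its $\theta$-derivative $H'$ are evaluated at $e^{i\theta}$. Equivalently, $\tau^2(\theta;u,v)$ is the conditional variance of $u^*H'v$ given $Hv$ and $u^*H$. It measures how steep a fade at frequency $\theta$ tends to be.

The constraints in (4) have constant rank $N_r+N_t-1$. The channel $(z^L-e^{iL\theta})uv^*$ shows that the maximum is positive. So $\tau(\theta;u,v)$ is smooth and positive, and the *local delay spread*

$$\tau(\theta)=\max_{u,v}\tau(\theta;u,v)$$

is positive and Lipschitz. Write $\tau_{\max}=\max_\theta\tau(\theta)$ and $\tau_{\rm avg}=\langle\tau\rangle$.

If distinct taps are uncorrelated, $\|h\|_\Sigma$ is invariant under $H_j\mapsto e^{ij\psi}H_j$, so $\tau$ is constant. If also the entries of $H_j$ are independent with variance $p_j$ and $\sum p_j=1$, then

$$\tau^2=\sum j^2p_j-\Big(\sum jp_j\Big)^2=\tau_{\rm rms}^2.$$

### C. Main Results

Assumptions 1 and 2 hold throughout. Except in Theorem 3, the channel law and $\sigma$ are fixed and $\varepsilon\to0$. Put

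$$\ell=\ln(1/\varepsilon),\qquad\Lambda=\sigma^{-1}(\ell/3)^{3/2}.$$

**Theorem 1 (Size law):**

1. *The least size of a trained RNN with $\mathcal E\le\varepsilon$ is $(1+o(1))\,N_{\min}\tau_{\max}\Lambda$. Linear networks attain it.*
2. *The least size of a linear reservoir with $\mathcal E\le\varepsilon$ is $(1+o(1))\,N_r(\tau_{\max}+\tau_{\rm avg})\Lambda$.*
3. *A Gaussian reservoir of size $M\sim c\Lambda$ attains $\mathcal E\le\varepsilon$ with probability tending to one if $c>2N_r\tau_{\max}$, and to zero if $c<2N_r\tau_{\max}$. The delay line has the same threshold.*

For a linear reservoir with eigenvalues $\lambda_1,\dots,\lambda_M$, define the *group delay per antenna*

$$\gamma(\theta)=\frac1{N_r}\sum_{j=1}^MP_{\lambda_j}(\theta),\qquad P_\lambda(\theta)=\frac{1-|\lambda|^2}{|1-\lambda e^{i\theta}|^2}.$$

Since $\langle\gamma\rangle=M/N_r$, the poles distribute a fixed amount of memory over frequency. The next theorem states how much each frequency needs.

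**Theorem 2 (Group delay criterion):** *Consider linear reservoirs, indexed by $\varepsilon$, with $M=O(\Lambda)$.*

*(a) If $\mathcal E\le\varepsilon$, then $d\ge(1-o(1))\tau_{\max}\Lambda$, and every fixed smooth function $w\ge0$ on the circle satisfies*

$$\langle w\gamma\rangle\ge\langle w\,(d+\tau\Lambda)\rangle-o(\Lambda).$$

*(b) Fix $\eta>0$ and $\rho<1$. Let the reservoirs be separable, with all $|\lambda_j|\le\rho$. If $d\ge(1+\eta)\tau_{\max}\Lambda$ and $\gamma(\theta)\ge d+(1+\eta)\tau(\theta)\Lambda$ for all $\theta$, then $\mathcal E=o(\varepsilon)$.*

The third result is non-asymptotic and covers high SNR.

**Theorem 3 (Error floor):** *Let $N_t=N_r$. There are $c,C>0$, depending only on the channel law and $\beta$, such that the following hold for all $M\ge1$ and $0<\sigma\le1$. Every trained RNN with $M$ neurons has*

$$\mathrm{MSE}\ge\max(\mathrm{mmse},\,cM^{-2}).$$

*A delay line with at most $M$ neurons has $\mathrm{MSE}\le(\sqrt{\mathrm{mmse}}+C/M)^2$.*

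### D. Proof Strategy

The following heuristic explains the scale $\Lambda$. A fade of slope $\sigma/\delta$ gives $G$ a pole at distance $\delta$ from the circle. Such a fade has probability about $\exp(-\sigma^2/\delta^2\tau^2)$, and leaves energy about $e^{-2\delta m}$ beyond lag $m$. The largest product of these two factors is $\exp(-3(\sigma m/\tau)^{2/3})$, which equals $\varepsilon$ at $m=\tau\Lambda$.

The proof has four parts:

1) Locate the poles of $G$ sharply (Lemmas 1 and 2).
2) Turn a bound on the average error into a bound for individual channels (Lemma 3).
3) Bound the decision delay and the state needed to support it (Lemmas 4 and 5).
4) For a fixed reservoir, construct one analytic function that must be small at all these poles, and count its zeros (Appendix A).

We use the matrices

$$Z=\begin{pmatrix}0&H\\H^\sharp&0\end{pmatrix},\qquad R=(Z-i\sigma I)^{-1}. \tag{5}$$

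Since $Z^2+\sigma^2I=\operatorname{diag}(S_r,S_t)$, the lower-left block of $R$ is $G$. On the circle $Z$ is Hermitian, so $\|R\|\le1/\sigma$ there.

**Lemma 1 (Pole-free region):** *For each $\kappa\in(0,1)$ there is $A_0$ such that $\|R(e^{x+i\theta})\|\le A_0$ whenever $A\ge A_0$, $\|h\|_\Sigma\le A$ and $|x|\le\kappa\sigma/(A\tau(\theta))$.*

*Proof:* Otherwise there is a sequence of such parameters with $A\to\infty$, and unit vectors $\omega$, for which $(Z(e^{x+i\theta})-i\sigma)\omega\to0$. We have

$$Z(e^{x+i\theta})=Z(e^{i\theta})-ixZ'(e^{i\theta})+O(1/A),$$

where $Z(e^{i\theta})$ and its $\theta$-derivative are Hermitian. Pass to a subsequence on which $h/A\to h_\infty$, $Ax\to\xi$, $\theta\to\theta_\infty$ and $\omega\to(a,b)$.

Dividing by $A$ gives $H_\infty b=0$ and $a^*H_\infty=0$ at $\theta_\infty$. Taking the imaginary part of $\omega^*(Z-i\sigma)\omega\to0$ and using (4) gives

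$$\sigma=|\xi|\,|2\operatorname{Re}a^*H_\infty'b|\le2|\xi|\,\|a\|\|b\|\,\tau(\theta_\infty)\le\kappa\sigma,$$

a contradiction. □

**Lemma 2 (Resonant channels):** *Fix $0<\tau_0<\tau_1$ and define $\delta$ by $\delta\tau_0\Lambda=\ell/3$. Let $z_0=e^{-\delta+i\theta}$ and $z_1=e^{\delta+i\theta}$. For all small $\varepsilon$, whenever $\tau(\theta;u,v)\ge\tau_1$, there is a channel with $\|h\|_\Sigma^2\le\ell/3$ such that*

$$S_r(z_0)u=0,\quad H^\sharp(z_0)u=-\sigma v,\quad v^*S_t(z_1)=0,\quad v^*H^\sharp(z_1)=\sigma u^*. \tag{6}$$

*Proof:* Since $z_1=1/\bar z_0$, all four identities follow from the linear conditions

$$H(z_0)v=\sigma u,\qquad u^*H(z_1)=-\sigma v^*.$$

Complete $u=u_1$ and $v=v_1$ to orthonormal bases. The conditions say that the functionals

$$u_a^*H(z_0)v\ \ (a>1),\qquad u^*H(z_1)v_b\ \ (b>1),\qquad \tfrac12u^*(H(z_0)+H(z_1))v$$

vanish, and that $u^*(H(z_0)-H(z_1))v/(2\delta)=\sigma/\delta$.

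As $\delta\to0$, the displayed functionals converge uniformly to the constraints in (4), and the last functional converges to $iu^*H'v$. The limits are linearly independent. By compactness, the least norm $\|h\|_\Sigma$ of a solution is uniformly $(1+o(1))\sigma/(\delta\tau(\theta;u,v))$. Finally, $\sigma/\delta=\tau_0\sqrt{\ell/3}$. □

Resonant channels have probability zero. The next lemma shows that a good detector must nevertheless handle them.

**Lemma 3 (From the average to each channel):** *Let $\mathcal V$ be a closed subspace of matrix-valued $L^2$, independent of $h$, and let $r(h)=\operatorname{dist}(z^dG,\mathcal V)$. If $\sigma^2\mathbb Er^2\le\varepsilon$, then*

$$r(h)\le e^{-\ell/3+o(\ell)}\quad\text{whenever }\|h\|_\Sigma^2\le\ell/3,$$

*uniformly in $\mathcal V$, $d$ and $h$.*

*Proof:* Let $f(h)$ be the projection of $z^dG$ onto $\mathcal V^\perp$, and regard $h$ as a point of $\mathbb R^p$. Differentiating the resolvent (5) shows that the derivatives of $f$ of order $k$ are bounded by a constant $C_k$.

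Choose a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k-1$. Convolve $f$ with this kernel at scale $a\le1$. Taylor's formula and the Cauchy–Schwarz inequality give

$$r(h)\le C_ka^k+C_ka^{-p/2}\Big(\int_{\|h'-h\|\le1}r(h')^2\,dh'\Big)^{1/2}.$$

The channel density on this ball is at least $e^{-\ell/3-O(\sqrt\ell)}$. The integral is therefore at most $e^{-2\ell/3+O(\sqrt\ell)}$. Take $a=e^{-\ell/k}$, with $k$ fixed but arbitrarily large. □

**Lemma 4 (Latency):** *Every causal detector with $\mathcal E\le\varepsilon$, even one that knows $h$, has $d\ge(1-o(1))\tau_{\max}\Lambda$.*

*Proof:* Given $h$, the signals are jointly Gaussian and $S_r$ is bounded above and below. The best causal estimate is therefore a filter in $\mathcal H^2$. By (3), Lemma 3 applies with $\mathcal V=\mathcal H^2$.

Fix $\tau_0<\tau_{\max}$. Take a channel from Lemma 2 at a maximizer of $\tau(\theta;u,v)$, and $F\in\mathcal H^2$ within $e^{-\ell/3+o(\ell)}$ of $z^dG$. The function

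$$z^L(F-z^dG)S_ru=z^L(FS_r-z^dH^\sharp)u$$

lies in $\mathcal H^2$ and has norm at most $e^{-\ell/3+o(\ell)}$. By (6), its value at $z_0$ is $\sigma z_0^{L+d}v$. Point evaluation gives $\delta d\ge\ell/3-o(\ell)$, that is, $d\ge(1-o(1))\tau_0\Lambda$. □

**Lemma 5 (Storage):** *Fix $h$. Suppose that $\phi$ is 1-Lipschitz, $\|W_{\rm res}\|\le1$ and $\|W_{\rm out}\|^2\mathbb E\|x(0)\|^2\le B^2$. Let $\mathcal G$ be a sigma-field that determines $y(1),\dots,y(k)$. Let $a_1,\dots,a_k\in\mathbb C^{N_{\min}}$ have joint conditional density at most $K^{kN_{\min}}$ given $\mathcal G$. If the first $N_{\min}$ entries of $\hat s(t)$ approximate $a_t$ with mean squared error at most $\varepsilon_0$ for $1\le t\le k$, then*

$$kN_{\min}\ln\frac1{140K\varepsilon_0}\le2M\ln\Big(1+\frac{2B}{\sqrt{\varepsilon_0}}\Big)+\ln2.$$

*Proof:* Stack the targets into $a$ and their estimates into $b$, and put $r=2\sqrt{k\varepsilon_0}$. By Markov's inequality, with probability at least $1/2$ we have both $\|a-b\|\le r$ and $\|W_{\rm out}\|\|x(0)\|\le2B$.

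Given $\mathcal G$, the vector $b$ is a $\sqrt k\|W_{\rm out}\|$-Lipschitz function of $x(0)$. By the volumetric covering bound, the image of this ball of states is covered by $(1+2B/\sqrt{\varepsilon_0})^{2M}$ balls of radius $r$. On the above event, $a$ lies within $2r$ of one of their centers. With $p=kN_{\min}$, each such ball has conditional probability at most $K^p(4\pi r^2)^p/p!\le(140K\varepsilon_0)^p$. A union bound finishes the proof. □

Lemma 5 also covers stable linear detectors. Discard the uncontrollable part and change basis so that the controllability Gramian is $I$. In this *input-normal form*,

$$W_{\rm res}W_{\rm res}^*+W_{\rm in}W_{\rm in}^*=I,\qquad \|W_{\rm out}\|^2\,\mathbb E\|x(0)\|^2\le M\|F\|_2^2\max_\theta\|S_r\|. \tag{7}$$

### E. Comparison With Trained RNNs

TABLE I. Neurons needed for excess error $\varepsilon$, in units of $\Lambda$

| Detector | General Gaussian fading | Uncorrelated taps |
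|---|---|---|
| Trained RNN with perfect channel knowledge | $N_{\min}\tau_{\max}$ | $N_{\min}\tau$ |
| Best linear reservoir | $N_r(\tau_{\max}+\tau_{\rm avg})$ | $2N_r\tau$ |
| Gaussian reservoir or delay line | $2N_r\tau_{\max}$ | $2N_r\tau$ |

Relative to a random reservoir, full training reduces the size by the factor $2N_r/N_{\min}$. Channel statistics reduce it by the factor $2\tau_{\max}/(\tau_{\max}+\tau_{\rm avg})$, which lies in $[1,2)$.

The last row is also attainable with tanh neurons acting on real and imaginary parts. Scale the input of a tanh delay line by $\alpha$ and its readout by $1/\alpha$. Since $|\tanh x|\le|x|$, dominated convergence gives the linear error as $\alpha\to0$, and Assumption 3 holds uniformly for a suitable $\beta$. The best fixed tanh reservoir satisfying that assumption thus lies between the first and last rows. For square arrays these differ by a factor of two.

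## IV. Design of RC-Based Symbol Detectors

### A. Relation to MIMO-OFDM

Assumption 1 is the usual model for the time-domain samples of a fully loaded OFDM signal with many subcarriers. The matrix $G(e^{i\theta})$ is the per-subcarrier LMMSE equalizer. Thus $\mathcal E$ is the loss of a time-domain recurrent receiver relative to LMMSE detection with perfect channel knowledge. For linear detectors, only the second moments of $s$ matter.

### B. Pole Placement

Let $\mu$ be a probability measure on a disc $|\lambda|\le\rho<1$, and put $P_\mu=\int P_\lambda\,d\mu(\lambda)$.

**Corollary 1:** *Consider separable reservoirs of growing size whose poles lie in this disc and have limiting distribution $\mu$. The least size with $\mathcal E\le\varepsilon$ is $(1+o(1))c_\mu\Lambda$, where*

$$c_\mu=N_r\max_\theta\frac{\tau_{\max}+\tau(\theta)}{P_\mu(\theta)}.$$

*If $\mu$ is the law of $\rho e^{-i\theta}$, where $\theta$ has density proportional to $\tau_{\max}+\tau(\theta)$, then $c_\mu\to N_r(\tau_{\max}+\tau_{\rm avg})$ as $\rho\to1$.*

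*Proof:* Uniformly in $\theta$, $\gamma=(M/N_r)(P_\mu+o(1))$. For the lower bound, use Theorem 2(a) with $w$ concentrated near the maximizer. For the upper bound, use Theorem 2(b) with $d=\lceil(1+\eta)\tau_{\max}\Lambda\rceil$. For the stated $\mu$, the Poisson integral $P_\mu$ converges uniformly to $(\tau_{\max}+\tau)/(\tau_{\max}+\tau_{\rm avg})$. □

As an example, take a scalar channel with two adjacent taps of variance $1/2$ and correlation $\chi\in[0,1)$. Then

$$\tau^2(\theta)=\frac{1-\chi^2}{4(1+\chi\cos\theta)}.$$

The optimum poles concentrate at the likely fade $\theta=\pi$. The gain over a random reservoir tends to two as $\chi\to1$, so that bound is sharp.

A mismatched design can lose more than this. The real pole density proportional to $(1-\lambda^2)^{-1}$ on $[-0.95,0.95]$, derived in [7] for a different task, has $P_\mu(\pi/2)=2\arctan(0.95)/\ln39\approx0.415$. With uncorrelated taps, it needs at least $2.4$ times as many neurons as a delay line.

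### C. Optimum Reservoir Size

As in the learning model of [1, Sec. III], let the training examples be independent given the channel. Fit $W_{\rm out}$ by least squares to $N$ copies of $(x(t),s(t-d))$.

**Corollary 2:** *A controllable linear reservoir with $M<N$ has expected test loss*

$$\mathcal L_{\rm test}=(\mathrm{mmse}+\mathcal E)\,\frac N{N-M}. \tag{8}$$

*Optimize the reservoir and delay at each size $M<N$. As $N\to\infty$, the minimizing size and its loss satisfy*

$$M_{\rm opt}\sim\frac{c}{\sigma}\Big(\frac{\ln N}3\Big)^{3/2},\qquad \mathcal L_{\rm test}-\mathrm{mmse}\sim\mathrm{mmse}\,\frac{M_{\rm opt}}N,$$

*with $c=N_r(\tau_{\max}+\tau_{\rm avg})$. Within a family from Corollary 1, the same holds with $c=c_\mu$.*

*Proof:* Given $h$, the residual of the best readout is Gaussian and independent of $x(t)$. Whiten the state, and let $X$ be the $M\times N$ matrix of training states. Estimation adds the residual power multiplied by $\mathbb E\operatorname{tr}(XX^*)^{-1}=M/(N-M)$, the mean of an inverse complex Wishart matrix [19]. This gives the classical formula (8).

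Let $M_0$ be the claimed size, and fix $\eta>0$. At $M\sim(1+\eta)M_0$ we can attain $\mathcal E\le1/N$, so $\mathcal L_{\rm test}-\mathrm{mmse}\sim(1+\eta)\,\mathrm{mmse}\,M_0/N$. By (8), sizes $M\ge(1+2\eta)M_0$ do worse. For $M\le(1-\eta)M_0$, the converse gives $\mathcal E\ge N^{-1+\eta'}$ for some $\eta'>0$, which is also worse. Let $\eta\to0$. □

### D. Scope of the Results

Like a diversity order, Theorem 1 describes an average dominated by rare fades. Its $o(1)$ terms are not quantified, and we report no simulations. Theorem 3 complements it at finite size: for square arrays, coming within a constant factor of LMMSE takes on the order of $\mathrm{mmse}^{-1/2}$ neurons.

The criterion is squared error in exact arithmetic, and the Gaussian reservoir may need very large readout weights. We do not treat bit error rates, delays selected separately for each channel, or detectors that exploit the constellation or cyclic prefix. Only Corollary 2 assumes independent training examples.

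## V. Conclusion

On Gaussian multipath channels, the required size of a recurrent receiver is proportional to the delay spread, to $\sqrt{\mathrm{SNR}}$ and to $\ln^{3/2}(1/\varepsilon)$. We found the exact constants for trained, configured and random recurrences, together with the optimum pole distribution and reservoir size. For square arrays, a random linear reservoir needs only twice as many neurons as the best trained network. The exact constant for fixed nonlinear reservoirs remains open within that factor.

## Appendix A: Proof of Theorem 2(a)

The bound on $d$ is Lemma 4. Write $W=W_{\rm res}$ and $K(z)=(I-zW)^{-1}W_{\rm in}$. Let $V$ be the span of the rows of $K$. The readouts realize exactly the filters with rows in $V$. Let $F_h$ be the row-wise projection of $z^dG$ onto $V$. By (3) and Lemma 3,

$$\|F_h-z^dG\|_2\le e^{-\ell/3+o(\ell)}\quad\text{if }\|h\|_\Sigma^2\le\ell/3. \tag{9}$$

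*Step 1: The reservoir realizes a pure delay.* Let $\mathbb E_0$ denote the uniform average over $\|h\|\le1$, and consider $\mathbb E_0[H_0G(z)]$.

Invariance under $H_j\mapsto e^{ij\psi}H_j$ shows that this matrix is constant on the circle. Invariance under $H_j\mapsto UH_j$, for unitary $U$, shows that it equals $c_0I$. Permuting the taps at $z=1$ gives

$$|\mathcal D|\,c_0I=\mathbb E_0[H(1)H(1)^*S_r(1)^{-1}],$$

so $c_0>0$. The channel density is bounded below on the unit ball. Hence $\Phi=c_0^{-1}\mathbb E_0[H_0F_h]$ has rows in $V$ and satisfies $\|\Phi-z^dI\|_2\le C\sqrt\varepsilon$.

The backward shift $f\mapsto(f-f(0))/z$ is a contraction that preserves $V$. So the orthonormal rows $z^ke_1^T$, $0\le k\le d$, are each within $C\sqrt\varepsilon$ of $V$. The squared distances of $M+1$ orthonormal vectors from $V$ sum to at least one. Since $M\varepsilon\to0$, it follows that $d<M$.

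*Step 2: Regularization.* Put $\varrho=1-\sqrt\varepsilon$. Replace $W$ by $\varrho W$, and every filter $F(z)$ of the reservoir by $F(\varrho z)$. This is Poisson smoothing, a contraction in $L^2$. It moves $z^dG$ by at most

$$\sqrt\varepsilon\,\|\partial_\theta(z^dG)\|_2\le C\sqrt\varepsilon\,(d+\|h\|),$$

so (9) remains valid. By point evaluation in $\mathcal H^2$, the new $\Phi$ satisfies

$$\|\Phi-z^dI\|_2\le e^{-\ell/3},\qquad\max_{|z|=1}\|\Phi-z^dI\|\le C\varepsilon^{1/4}+d\sqrt\varepsilon\to0. \tag{10}$$

Let $\hat w$ be the harmonic extension of $w$ to the disc. Since $\langle wP_\lambda\rangle=\hat w(\bar\lambda)$ and $\hat w$ is uniformly continuous, $\langle w\gamma\rangle$ changes by $o(M)$. Discarding uncontrollable states only decreases $\gamma$. We may therefore assume the input-normal form (7).

*Step 3: An auxiliary analytic function.* Complete the rows $(W\ \ W_{\rm in})$ to a unitary matrix

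$$U=\begin{pmatrix}W&W_{\rm in}\\C_0&D_0\end{pmatrix},\qquad\text{and put}\quad\Theta=D_0+zC_0K.$$

Then $U\binom{zK}{I}=\binom K\Theta$. Comparing Gram matrices shows that $\Theta$ is unitary on the circle. Multiplying by $U^*$ gives, on the circle,

$$K\Theta^*=(zI-W^*)^{-1}C_0^*.$$

Thus, for every $F$ with rows in $V$, the function $F\Theta^*$ extends analytically to $|z|\ge1$, including infinity. Call the extension $\tilde F$.

Taking determinants in

$$\begin{pmatrix}zW-I&zW_{\rm in}\\C_0&D_0\end{pmatrix}U^*=\begin{pmatrix}zI-W^*&-C_0^*\\0&I\end{pmatrix}$$

shows that $\det\Theta$ is a unimodular constant times $\prod_j(z-\bar\lambda_j)/(1-\lambda_jz)$. Hence $\partial_\theta\arg\det\Theta=N_r\gamma$.

Define $f(z)=\overline{\det\tilde\Phi(1/\bar z)}$, which is analytic on the closed disc. By (10), uniformly on the circle,

$$f=(1+o(1))\,z^{-N_rd}\det\Theta.$$

By the argument principle, $f$ has at most $M$ zeros $\zeta_k$ in the disc. Write $f=b_fe^g$, where $b_f$ is their Blaschke product.

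Then $\operatorname{Re}g=o(1)$ on the circle, and hence in the disc. By Parseval's identity, $\operatorname{Im}g$ is within $o(1)$ of a constant in $L^2$. Integrating by parts against $w$ gives

$$\sum_k\hat w(\zeta_k)=\langle w\,\partial_\theta\arg b_f\rangle=N_r\langle w(\gamma-d)\rangle+o(1). \tag{11}$$

*Step 4: $f$ is small at every resonance.* Fix $0<\tau_0<\tau_1<\min_{\operatorname{supp}w}\tau$, and take $\delta$ from Lemma 2. For each $\theta\in\operatorname{supp}w$, uniform continuity gives a vector $v$ and a spherical cap of vectors $u$ on which $\tau(\theta;u,v)\ge\tau_1$. The radius of the cap can be chosen independently of $\theta$.

For each such $u$, take the channel of Lemma 2 and form

$$Y=v^*S_t\tilde F_h-v^*H^\sharp\tilde\Phi.$$

The function $z^{-L}Y$ is analytic outside the disc, including infinity. Since $S_tG=H^\sharp$, on the circle we have

$$Y=v^*\big[S_t(F_h-z^dG)-H^\sharp(\Phi-z^dI)\big]\Theta^*.$$

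So $\|Y\|_2\le e^{-\ell/3+o(\ell)}$ by (9) and (10). By (6), $Y(z_1)=-\sigma u^*\tilde\Phi(z_1)$. Point evaluation therefore bounds $\|u^*\tilde\Phi(z_1)\|$ by $e^{-\ell/3+o(\ell)}$.

The function $\tilde\Phi$ does not depend on the channel, and the cap contains a basis with bounded condition number. The same bound thus holds for $\|\tilde\Phi(z_1)\|$. Consequently

$$\ln|f(e^{-\delta+i\theta})|\le-N_r\ell/3+o(\ell)\quad\text{on }\operatorname{supp}w. \tag{12}$$

*Step 5: Counting zeros.* For $z=e^{-\delta+i\theta}$ and $\zeta=e^{-x+i\psi}$, expanding the logarithms in Fourier series gives

$$\ln\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|=\frac12\int_{|x-\delta|}^{x+\delta}\sum_{k\in\mathbb Z}e^{-|k|s+ik(\theta-\psi)}\,ds.$$

The mean of this function against $w$ is

$$\frac12\int_{|x-\delta|}^{x+\delta}\hat w(e^{-s+i\psi})\,ds\le\delta\big(\hat w(\zeta)+o(1)\big),$$

uniformly in $\zeta$. For $\zeta=0$ the mean is exactly $\delta\hat w(0)$. Sum over the zeros of $f$ and use (11) and (12):

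$$N_r(\ell/3)\langle w\rangle-o(\ell)\le\delta N_r\langle w(\gamma-d)\rangle+o(\delta M).$$

Since $\delta\tau_0\Lambda=\ell/3$, this reads $\langle w(\gamma-d)\rangle\ge\tau_0\Lambda\langle w\rangle-o(\Lambda)$.

Finally, split $w$ by a fine smooth partition of unity. On each piece choose $\tau_0$ close to the local value of $\tau$, and add the resulting inequalities. □

## Appendix B: Proof of Theorem 2(b)

Let $\lambda_1,\dots,\lambda_m$ be the poles of one copy, and put $b=\prod_j(z-\bar\lambda_j)/(1-\lambda_jz)$. By controllability, this copy spans the functions $p(z)/\prod_j(1-\lambda_jz)$ with $\deg p<m$. They form the space $\mathcal H^2\ominus b\mathcal H^2$.

The squared distance $r(h)^2$ of $z^dG$ from the realizable filters is therefore the sum of two terms:

- the energy of $z^dG$ at negative Fourier indices;
- the energy of $z^dG/b$ at nonnegative Fourier indices.

Choose $\kappa<1$ with $\kappa(1+\eta)>1$, and take $A_0$ from Lemma 1. Put $A=\max(A_0,\|h\|_\Sigma)$, $\delta(\theta)=\kappa\sigma/(A\tau(\theta))$ and $\delta_0=\min_\theta\delta(\theta)$.

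For the first term, move the Cauchy integral to $|z|=e^{-\delta_0}$. The coefficient of index $-k$ has norm at most $Ce^{-\delta_0(d+k)}$.

For the second, move it to the curve $e^{\delta(\theta)+i\theta}$, which has bounded length. The function $1/b$ is analytic outside the disc. Since $|\lambda_j|\le\rho$,

$$\ln|b(e^{x+i\theta})|=x\gamma(\theta)+O(mx^2).$$

The coefficient of index $k\ge0$ thus has norm at most

$$Ce^{-k\delta_0}\max_\theta\exp\big(-\delta(\theta)(\gamma(\theta)-d)+C\Lambda/A^2\big).$$

Sum the squares and increase $A_0$ if necessary. For some $\kappa_1>1$ we obtain

$$r(h)^2\le CA\exp(-2\kappa_1\sigma\Lambda/A).$$

Choose $\alpha<1$ with $\alpha\kappa_1^2>1$. The arithmetic–geometric mean inequality gives

$$2\kappa_1\sigma\Lambda/A+\alpha A^2\ge3(\alpha\kappa_1^2\sigma^2\Lambda^2)^{1/3}=(\alpha\kappa_1^2)^{1/3}\ell.$$

Since $\mathbb E[A^3e^{\alpha A^2}]<\infty$, (3) yields $\mathcal E\le C\exp(-(\alpha\kappa_1^2)^{1/3}\ell)=o(\varepsilon)$. □

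## Appendix C: Proof of Theorem 1

*Part 1, converse.* We may assume $M=O(\Lambda)$. Let $J$ be the $N_r\times N_t$ matrix with ones on its main diagonal and zeros elsewhere. The flat channel $H\equiv J$ has $G=J^*/(1+\sigma^2)$.

On a small bounded neighborhood $\mathcal U$ of this channel, the leading $N_{\min}\times N_{\min}$ block of $G$ is uniformly within $1/(2+2\sigma^2)$ of $I/(1+\sigma^2)$. Every finite Toeplitz section of that block then has least singular value at least $1/(2+2\sigma^2)$.

Fix $h\in\mathcal U$ with conditional excess error at most $\varepsilon_0=\varepsilon/\Pr(\mathcal U)$. For $1\le t\le d$, let $a_t$ and $\xi_t$ be the first $N_{\min}$ entries of $s^\circ(t-d)$ and $n(t-d)$. Let $\mathcal G$ be generated by all symbols and all noise entries other than $\xi$.

Then $\mathcal G$ determines $y(1),\dots,y(d)$. Given $\mathcal G$, the vector $a$ is an affine function of $\xi$ whose matrix is one of the above Toeplitz sections. Lemma 5 therefore applies with $k=d$ and a constant $K$.

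We have $\ln B=O(\ln\ell)$. This follows from Assumption 3 or, for linear detectors, from (7) and $\|F\|_2\le\|G\|_2+\sqrt{\varepsilon_0}/\sigma$. Hence $M\ge(1-o(1))N_{\min}d$, and Lemma 4 finishes the proof.

*Part 1, achievability.* Take $d=\lceil(1+\eta)\tau_{\max}\Lambda\rceil$, and let $F$ be the causal part of $z^dG$. The estimate of the first term in Appendix B gives $\mathcal E=o(\varepsilon)$.

Now $F$ is a polynomial of degree below $d$ plus $z^dG_+$, where $G_+$ is the causal part of $G$. By (1) and partial fractions, $G_+$ is stable and rational, with degree bounded independently of $h$. A $d$-step delay line on the inputs, followed by $G_+$, realizes $F$ with $N_rd+O(1)$ neurons. The transposed construction uses $N_td+O(1)$.

*Part 2.* Theorem 2(a) with $w=1$ gives the converse. Corollary 1 gives achievability.

*Part 3.* For the delay line, use Corollary 1 with $\mu$ concentrated at zero.

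For the Gaussian reservoir, write $W=W_{\rm res}=\rho X$ and $m=M/N_r$. In probability, the empirical eigenvalue law of $X$ tends to the uniform law on the unit disc [20], and its spectral radius tends to one [21]. Hence, in probability and uniformly on the circle,

$$\gamma/m\to1,\qquad M^{-1}\ln|\det(I-zW)|\to0. \tag{13}$$

The converse follows from Theorem 2(a), with $w$ concentrated near a maximizer of $\tau$.

For achievability, let $K$ and $V$ be as in Appendix A. We prove the following claim.

*Claim:* For each $\eta>0$ there is $c_1>0$ such that, with probability tending to one, every $z^kI$ with $0\le k\le(1-\eta)m$ is within $e^{-c_1M}$ of a filter with rows in $V$.

If $c>2N_r\tau_{\max}$ and $\eta$ is small, Appendix B gives a delay line with at most $(1-\eta)m$ stages, coefficients of norm at most $1/\sigma$, and $\mathcal E=o(\varepsilon)$. Substitute the filters from the claim for its stages. Since $M/\ell\to\infty$, we still have $\mathcal E=o(\varepsilon)$.

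*Proof of the claim.* Apply the block Arnoldi process. Let $W_{\rm in}=U_0R_0$ be the polar decomposition. Recursively write

$$XU_t=\sum_{s\le t}U_sA_{st}+U_{t+1}R_{t+1},\qquad A_{st}=U_s^*XU_t,$$

where the last term is the polar decomposition of the remainder. The remainder vanishes at $t=m-1$.

The block $U_t$ is determined by the earlier steps and is orthogonal to the earlier blocks. So $XU_t$ is a fresh Gaussian matrix, and all the $A_{st}$ and $R_t$ are independent. Moreover, $\mathbb E\|A_{st}\|\le N_r/\sqrt M$, and $MR_t^2$ is complex Wishart with $\nu_t=M-tN_r$ degrees of freedom. In particular, the reservoir is almost surely controllable. By [19],

$$\mathbb ER_t^2=\frac{\nu_t}MI,\qquad\mathbb ER_t^{-2}=\frac M{\nu_{t+1}}I,$$

the latter for $t\le m-2$.

Put $\Pi_t=R_t\cdots R_0$ and $\hat A_{st}=\Pi_s^{-1}A_{st}\Pi_t$. For $s\le t$ and $s\le m-2$, the moments of the Frobenius norms telescope:

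$$\mathbb E\|\Pi_s^{-1}\|_F^2\ \mathbb E\|\Pi_t\|_F^2\le N_r^2M/\nu_{s+1}.$$

Hence $\mathbb E\|\hat A_{st}\|\le N_r^2/\sqrt{\nu_{s+1}}$. The remaining matrix $\hat A_{m-1,m-1}$ is bounded in probability, because $\Pi_{m-2}$ has condition number $O_P(\sqrt M)$ and the condition number of $R_{m-1}$ has a fixed law.

Define matrix polynomials by $q_0=I$ and

$$q_{t+1}(z)=q_t(z)-\sum_{s\le t}(\rho z)^{t+1-s}q_s(z)\hat A_{st}.$$

Put $q=q_m$ and fix $1<r<1/\rho$. Induction and the preceding bounds give

$$\max_{|z|=r}\|q\|\le\exp\Big(\sum_{s\le t<m}(\rho r)^{t+1-s}\|\hat A_{st}\|\Big)=e^{O_P(\sqrt M)}. \tag{14}$$

If $q_t=\sum_jq_{t,j}z^j$, a second induction gives

$$\sum_{j=0}^tW^{t-j}W_{\rm in}q_{t,j}=\rho^tU_t\Pi_t\quad(t<m),$$

and shows that the sum vanishes for $t=m$.

This has two consequences. First, $Kq$ is a polynomial of degree below $m$. As $\dim V=mN_r$, the space $Vq$ consists of all row polynomials of degree below $m$. Second, in the Krylov basis $W$ is the block companion matrix of $z^mq(1/z)$, so $\det q=\det(I-zW)$. By (13), (14) and the adjugate formula, $\|q^{-1}\|\le e^{o_P(M)}$ on the circle.

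Let $p$ be the part of $z^kq$ of degree below $m$. The rows of $pq^{-1}$ lie in $V$. For $k\le(1-\eta)m$, Cauchy's coefficient estimate and (14) give

$$\|pq^{-1}-z^kI\|_2\le r^{-\eta m}e^{o_P(M)},$$

uniformly in $k$. This proves the claim. □

## Appendix D: Proof of Theorem 3

All constants in this appendix are independent of $\sigma$ and $M$.

*Converse.* The bound $\mathrm{MSE}\ge\mathrm{mmse}$ is immediate. Given $h$, the best causal estimate is linear, so its error is at least $\inf_{F\in\mathcal H^2}\|FH-z^dI\|_2^2$. If $\det H(z_0)=0$ with $|z_0|<1$, evaluation on a null vector bounds this below by $(1-|z_0|^2)|z_0|^{2d}$.

For $\delta\le1$, let $E_\delta$ be the event that $\det H$ has a zero with $\ln|z_0|\in[-2\delta,-\delta]$. We show that $\Pr(E_\delta)\ge c\delta$.

On a small bounded neighborhood $\mathcal K$ of the channel $(z^L-1)I$, there is a zero with $|\ln|z_0||\le1$. For $|x|\le3$, the map $D_x:H(z)\mapsto H(e^xz)$ changes the probabilities of subsets of $\mathcal K$ by a bounded factor. Hence

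$$\Pr(E_\delta)\ge c\Pr(h\in\mathcal K,\ D_xh\in E_\delta).$$

For each $h\in\mathcal K$, the last event holds on an interval of $x$ of length $\delta$. Integrating over $x$ proves the assertion. Taking $\delta=1/(d+1)$ yields

$$\mathrm{MSE}\ge c(d+1)^{-2}. \tag{15}$$

Now suppose $\mathrm{MSE}\le c_2M^{-2}$ for a small constant $c_2$. Choose $h$ near $H\equiv I$ with conditional error at most $\varepsilon_0=Cc_2M^{-2}$.

If $d>L$, apply Lemma 5 with $k=d-L$ and $a_t=s(t-d)$. These symbols are independent of $y(1),\dots,y(k)$, so $K=1/\pi$. Also $\ln B\le C(1+\ln M)$. This follows from Assumption 3 or from (7), because $\|F\|_2\le2\|FH\|_2\le C$.

For small fixed $c_2$, the lemma gives $k(1+\ln M)\le CM(1+\ln M)$. Thus $d\le CM$ in all cases, and (15) completes the converse.

*Achievability.* For $M<3N_r$, use the zero filter. Otherwise let $m$ be the largest integer with $N_r(2m+1)\le M$. Put $\sigma_1=\max(\sigma,1/m)$ and $A=1+\|h\|$. Let $R=(Z-i\sigma_1I)^{-1}$, with lower-left block $G_1$.

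Let $s_j$ be the singular values of $H(e^{i\theta})$. The channel density multiplied by $A^6$ is at most a constant times an i.i.d. centered Gaussian density of large variance. For a square matrix with i.i.d. centered complex Gaussian entries, $s_{\min}^2$ is exponentially distributed [22]. Therefore, uniformly in $\theta$,

$$\mathbb E[A^6\|R\|^4]=\mathbb E[A^6(s_{\min}^2+\sigma_1^2)^{-2}]\le C\sigma_1^{-2}. \tag{16}$$

The noncausal filter $G_1$ has error

$$\mathbb E\Big\langle\sum_j\frac{\sigma_1^4+\sigma^2s_j^2}{(s_j^2+\sigma_1^2)^2}\Big\rangle.$$

This equals $\mathrm{mmse}$ if $\sigma_1=\sigma$. Otherwise it is at most $\mathrm{mmse}+Cm^{-2}$, by (16).

Let $J_m$ be a generalized Jackson kernel [23]. It is an even nonnegative trigonometric polynomial of degree at most $m$ and mean one, with $J_m(x)\le Cm(1+m|x|)^{-6}$ on $[-\pi,\pi]$. By Taylor's formula, $Y=J_m*R-R$ satisfies

$$Y(\theta)=\int_{-\pi}^{\pi}k(x)R''(\theta+x)\,dx,\qquad|k(x)|\le Cm^{-1}(1+m|x|)^{-4}.$$

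We have $R''=(2RZ'RZ'-RZ'')R$. Since $\|R\|\le m$, also $\|R(\theta+x)R(\theta)^{-1}\|\le1+CAm|x|$. Hence

$$\|R''(\theta+x)R(\theta)^{-1}\|\le CA^3\big(1+\|R(\theta+x)\|^2\big)(1+m|x|).$$

Minkowski's inequality and (16) give $\mathbb E\|YR^{-1}\|_2^2\le Cm^{-4}\sigma_1^{-2}\le Cm^{-2}$.

Finally, $R^{-1}(R^{-1})^*\succeq\operatorname{diag}(S_r,S_t)$. So the outputs of $J_m*G_1$ and $G_1$ differ by at most $Cm^{-2}$ in mean square. The filter $z^m(J_m*G_1)$ is realized by a delay line with $2m+1$ stages and $d=m$. The triangle inequality gives the stated bound. □
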